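\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{asm}[lem]{Assumption}
\newtheorem{remark}[lem]{Remark}
\newtheorem{exm}[lem]{Example}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Exponential Convergence of a Second-Order Dynamical System for Generalized Inverse Mixed Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of N.~V.~Tran's exponential convergence theorem for a second-order time-varying dynamical system associated with generalized inverse mixed variational inequality problems (GIMVIPs). Splitting the damping into two equal halves turns the system into two first-order equations coupled through a contraction, and the triangle inequality finishes the proof. One hypothesis on the parameters becomes unnecessary, and the error bound improves from $O(e^{-t/2})$ to $O(e^{-2t})$. The same splitting gives linear convergence of the inertial projection algorithm for a larger range of step sizes. We also correct a misprint in a constant of the original statement, and show by an example that the correction is needed.
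\end{abstract}

MSC Classification (2020): 47J20, 34D20, 37C75, 65K15.

\section{Introduction}

Let $H\neq\{0\}$ be a real Hilbert space, $K\subset H$ a nonempty closed convex set, and $f:K\to\R\cup\{+\infty\}$ a proper, convex, lower semicontinuous function. For operators $T,g:H\to H$, the \textbf{generalized inverse mixed variational inequality problem (GIMVIP)} asks for a point $w^*\in H$ with $T(w^*)\in K$ and
\begin{equation}\label{vi}
\langle g(w^*),y-T(w^*)\rangle+f(y)-f(T(w^*))\ge0,\quad\forall y\in K.
\end{equation}
When $f=0$, the choice $T=I$ gives the classical variational inequality, and the choice $g=I$ gives the inverse variational inequality.

Tran \cite{Tran} approached \eqref{vi} through the \textbf{second-order dynamical system}
\begin{equation}\label{ds}
\left\{
\begin{aligned}
&\ddot w(t)+\kappa(t)\dot w(t)+\rho(t)A(w(t))=0,\\
&w(0)=w_0,\quad \dot w(0)=w_1,
\end{aligned}
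\right.
\end{equation}
where
\[
A(w):=T(w)-P_K^{\gamma f}\big(T(w)-\gamma g(w)\big),
\]
$\gamma>0$, and $P_K^{\gamma f}$ is the generalized $f$-projection. The main result of that paper, \cite[Theorem 4.1]{Tran}, states that $w(t)\to w^*$ exponentially, under monotonicity and Lipschitz assumptions on $T,g$ and three conditions on $\kappa,\rho$.

The proof in \cite{Tran} follows Bo\c{t} and Csetnek \cite[Lemma 5 and Theorem 6]{BC}, as does the proof of the parallel theorem of Hai, Trinh and Vuong \cite[Theorem 3.2]{HTV} on inverse quasi-variational inequalities. One derives a second-order differential inequality that couples $\|w-w^*\|^2$ with $\|\dot w\|^2$ and its derivative. One then rewrites it in terms of total derivatives, using that both $\kappa$ and $\kappa/\rho$ are nonincreasing, integrates twice with different exponential weights, and distinguishes three cases. A third-order version of this method appears in \cite{Tran3}. For constant coefficients, up to a change of time, a quadratic Lyapunov function is used in \cite[Lemma 3.3]{TranF}. There the constancy of the damping cancels a mixed term, and the rate comes from the eigenvalues of two $2\times2$ matrices.

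Our proof rests on one identity. With $x=w-w^*$ and $k=\kappa/2$, equation \eqref{ds} reads
\[
\Big(\frac{d}{dt}+k\Big)^2x=\big(k^2x-\rho A(w)\big)+\dot kx.
\]
The conditions on $\kappa$ and $\rho$ make $I-(\rho/k^2)A$ a contraction, and then it suffices to take norms. Both ingredients are classical. The identity is Liouville's substitution for removing the damping term; for related substitutions in the stability theory of scalar equations, see \cite{BBI}. The contraction property of a small forward step for a strongly monotone Lipschitz operator goes back to Zarantonello \cite{Z}. Combining them gives the following results.
\begin{itemize}
\item We obtain \textbf{exponential convergence} for time-varying parameters from a single first-order inequality $\dot N\le-2N$, where $N$ is a sum of two norms. There is no second-order differential inequality, no quadratic form in position and velocity, and no case distinction.
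\item The proof gives a \textbf{stronger theorem}. Nothing is assumed about the monotonicity of $\kappa/\rho$, the function $\rho$ need only be measurable, and $\|w(t)-w^*\|=O(e^{-2t})$, whereas the proof in \cite{Tran} gives $O(e^{-t/2})$.
\item The same idea proves the \textbf{linear convergence} theorem \cite[Theorem 5.2]{Tran} for the discrete scheme, under a weaker step size condition.
\end{itemize}
We use no result of \cite{Tran}. The only outside facts are the basic properties of proximal maps and, for existence, the theorems of Banach and of Cauchy--Lipschitz--Picard.

Section~\ref{s2} fixes the assumptions and proves the contraction estimate, and Section~\ref{s3} records existence and uniqueness. The main theorem is proved in Section~\ref{s4} and its discrete analogue in Section~\ref{s5}. Section~\ref{s6} contains the example concerning the misprint, and Section~\ref{s7} concludes.

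\section{Definitions and Preliminaries}\label{s2}

The following hypotheses are in force in Sections~\ref{s2}--\ref{s5}.

\begin{asm}\label{asm}
The operator $T$ is $\eta$-Lipschitz and $\lambda$-strongly monotone, $g$ is $\beta$-Lipschitz, and $(T,g)$ is $\alpha$-strongly coupled monotone. That is, $\eta,\lambda,\beta,\alpha>0$ and, for all $w,v\in H$,
\begin{gather*}
\|T(w)-T(v)\|\le\eta\|w-v\|,\qquad \|g(w)-g(v)\|\le\beta\|w-v\|,\\
\langle T(w)-T(v),w-v\rangle\ge\lambda\|w-v\|^2,\\
\langle T(w)-T(v),g(w)-g(v)\rangle\ge\alpha\|w-v\|^2.
\end{gather*}
The numbers $\gamma>0$, $a$ and $a_1$ satisfy
\begin{equation}\label{a}
0<a\le\lambda+\gamma\alpha-\frac{\eta^2}{2}-\frac{\gamma^2\beta^2}{2}-\frac12,
\qquad a_1=\frac{a}{(2\eta+\gamma\beta)^2}.
\end{equation}
\end{asm}

\begin{remark}\label{misprint}
In \cite[(3)]{Tran}, $a$ is defined as the upper bound in \eqref{a}, but with $\gamma^2\beta$ printed in place of $\gamma^2\beta^2$. The square is lost in \cite[(10)]{Tran}, where $\|g(w)-g(w^*)\|^2$ is estimated. Since \eqref{a} is an inequality, it covers the corrected constant for every $\beta$, and also the printed constant when $\beta\le1$. For $\beta>1$ the theorem with the printed constant is false in general; see Example~\ref{ex}.
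\end{remark}

We abbreviate the generalized $f$-projection by
\[
P(u):=P_K^{\gamma f}(u)=\arg\min_{v\in K}\Big\{\gamma f(v)+\frac12\|u-v\|^2\Big\}.
\]
This is the proximal map of $\gamma f$, with $f$ extended by $+\infty$ outside $K$. It therefore has two standard properties \cite[Chapter 12]{BaC}:
\begin{enumerate}
\item[(P1)] $p=P(u)$ if and only if $p\in K$ and $\langle p-u,y-p\rangle+\gamma f(y)-\gamma f(p)\ge0$ for all $y\in K$;
\item[(P2)] both $P$ and $I-P$ are nonexpansive.
\end{enumerate}

The next lemma contains all the estimates on $A$ that we need.

\begin{lem}\label{contr}
We have $aa_1<1/4$. For $0<s\le2a_1$, the map $I-sA$ is a contraction with constant $1-as/2$.
\end{lem}

\begin{proof}
Take $w\ne v$ and put
\[
x=w-v,\quad p=T(w)-T(v),\quad q=\gamma\big(g(w)-g(v)\big),\quad F=A(w)-A(v).
\]
By Assumption~\ref{asm},
\[
\|p-q\|^2\le(\eta^2-2\gamma\alpha+\gamma^2\beta^2)\|x\|^2
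\le\big(2(\lambda-a)-1\big)\|x\|^2\le(\lambda-a)^2\|x\|^2.
\]
The third expression is nonnegative, so $a<\lambda\le\eta$, which gives $aa_1<1/4$. Since
\[
A=T-P\circ(T-\gamma g)=\gamma g+(I-P)\circ(T-\gamma g),
\]
(P2) shows that $F$ lies within distance $\|p-q\|\le(\lambda-a)\|x\|\le\eta\|x\|$ of both $p$ and $q$. Hence
\begin{gather*}
\langle F,x\rangle\ge\langle p,x\rangle-(\lambda-a)\|x\|^2\ge a\|x\|^2,\\
\|F\|^2\le2\eta\|x\|\cdot(\gamma\beta+\eta)\|x\|\le\tfrac12(2\eta+\gamma\beta)^2\|x\|^2=\frac{a}{2a_1}\|x\|^2.
\end{gather*}
For $0<s\le2a_1$ it follows that
\[
\|x-sF\|^2\le(1-2as+as)\|x\|^2\le(1-as/2)^2\|x\|^2,
\]
and $1-as/2\ge1-aa_1>0$.
\end{proof}

\section{Existence and uniqueness of solutions}\label{s3}

A \emph{trajectory} of \eqref{ds} is a map $w:[0,+\infty)\to H$ such that $w$ and $\dot w$ are locally absolutely continuous, the initial conditions hold, and the equation holds almost everywhere.

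\begin{prop}\label{exist}
Problem \eqref{vi} has exactly one solution $w^*$, and $A(w^*)=0$. If $\kappa$ and $\rho$ are locally integrable, then \eqref{ds} has exactly one trajectory for each $w_0,w_1\in H$.
\end{prop}

\begin{proof}
By (P1) with $p=T(w)$ and $u=T(w)-\gamma g(w)$, the solutions of \eqref{vi} are the zeros of $A$. These are the fixed points of the contraction $I-a_1A$, so there is exactly one.

Since $A$ is Lipschitz, the vector field $(w,v)\mapsto(v,-\kappa(t)v-\rho(t)A(w))$ on $H\times H$ has a Lipschitz constant that is locally integrable in $t$. Its value at each point is also locally integrable in $t$. Under these two conditions, the Cauchy--Lipschitz--Picard theorem \cite[Proposition 6.2.1]{Har} gives a unique locally absolutely continuous solution on $[0,+\infty)$ for each initial value.
\end{proof}

Lemma~\ref{contr} with $s=\rho/k^2$, applied to the points $w$ and $w^*$, gives the following estimate. For all $w\in H$ and all numbers $k,\rho>0$ with $\rho\le2a_1k^2$,
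\begin{equation}\label{key}
\|k^2(w-w^*)-\rho A(w)\|\le\Big(k^2-\frac{a\rho}{2}\Big)\|w-w^*\|.
\end{equation}

\section{Exponential convergence}\label{s4}

\begin{thm}\label{main}
Let Assumption~\ref{asm} hold. Let $\kappa,\rho:[0,+\infty)\to[0,+\infty)$, with $\kappa$ locally absolutely continuous and $\rho$ measurable, satisfy
\begin{enumerate}
\item[(i)] $1<\kappa(t)\le a^2a_1\rho(t)+1$ for all $t$;
\item[(ii)] $\dot\kappa(t)\le0$ for almost all $t$;
\item[(iii)] $\kappa^2(t)-\kappa(t)-2\rho(t)/a_1\ge0$ for all $t$.
\end{enumerate}
Then the trajectory of \eqref{ds} converges exponentially to the unique solution $w^*$ of \eqref{vi}:
\[
\|w(t)-w^*\|\le\frac{\kappa(0)\|w_0-w^*\|+\|w_1\|}{14}\,e^{-2t},\quad\forall t\ge0.
\]
\end{thm}

\begin{proof}
By (ii) and (iii), $\kappa$ and $\rho$ are bounded, so Proposition~\ref{exist} applies. Put $k=\kappa/2$, $x=w-w^*$ and $y=\dot x+kx$. Then \eqref{ds} becomes
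\begin{equation}\label{split}
\dot x=-kx+y,\qquad \dot y=-ky+\big(k^2x-\rho A(w)\big)+\dot kx.
\end{equation}
By (i), (iii) and $aa_1<1/4$,
\[
0<\kappa-1\le\frac{a\rho}{4}\le\frac{\kappa(\kappa-1)}{32}.
\]
Thus $k\ge16$ and $a\rho/2\ge4k-2$. Also $\rho\le2a_1k^2$ by (iii), so \eqref{key} yields
\[
\|k^2x-\rho A(w)\|\le(k-2)^2\|x\|.
\]
Now take norms in \eqref{split}.\footnote{If $z$ is locally absolutely continuous and $\dot z=-kz+h$, then $\|z\|$ is locally absolutely continuous and $\frac{d}{dt}\|z\|\le-k\|z\|+\|h\|$ almost everywhere. Indeed, at almost every $t>0$ this derivative equals $\langle z,\dot z\rangle/\|z\|$ if $z(t)\neq0$, and it equals $0$ if $z(t)=0$, because $\|z\|$ then has a minimum at $t$.} Since $|\dot k|=-\dot k$, almost everywhere
\[
\frac{d}{dt}\|x\|\le-k\|x\|+\|y\|,\qquad
\frac{d}{dt}\|y\|\le-k\|y\|+\big((k-2)^2-\dot k\big)\|x\|.
\]
Therefore $N:=(k-2)\|x\|+\|y\|$ satisfies
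\[
\dot N\le\dot k\|x\|+(k-2)\big(\|y\|-k\|x\|\big)-k\|y\|+\big((k-2)^2-\dot k\big)\|x\|=-2N.
\]
Hence $14\|x(t)\|\le N(t)\le N(0)e^{-2t}$, and $N(0)\le\kappa(0)\|w_0-w^*\|+\|w_1\|$.
\end{proof}

\begin{remark}\label{compare}
Theorem~\ref{main} contains \cite[Theorem 4.1]{Tran}, with $a$ read as in Remark~\ref{misprint}. That theorem assumes in addition that \eqref{vi} is uniquely solvable, that $\inf\kappa>1$, and that $\rho$ is locally absolutely continuous with $\frac{d}{dt}(\kappa/\rho)\le0$. (In this last hypothesis $\rho$ is printed as $\mu$.) None of these is needed above.
\end{remark}

\section{Linear convergence of the discrete system}\label{s5}

For constant parameters and unit time step, the discretization of \eqref{ds} considered in \cite{Tran} is the inertial projection algorithm
\begin{equation}\label{alg}
w_{n+1}=w_n+(1-\kappa)(w_n-w_{n-1})-\rho A(w_n),\quad n\ge1,
\end{equation}
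with starting points $w_0,w_1\in H$. Here we split the momentum coefficient $1-\kappa$ into two equal factors.

\begin{thm}\label{disc}
Let Assumption~\ref{asm} hold, and let $0<\kappa\le1$ and $0<\rho\le a_1\kappa^2/2$. Then there are $M\ge0$ and $\sigma\in(0,1)$ such that the iterates \eqref{alg} satisfy $\|w_n-w^*\|\le M\sigma^{n-1}$ for all $n\ge1$.
\end{thm}

\begin{proof}
Put $\theta=\sqrt{1-\kappa}$, $k=1-\theta$, $x_n=w_n-w^*$ and $y_n=x_n-\theta x_{n-1}$. Then \eqref{alg} becomes
\[
y_{n+1}=\theta y_n+\big(k^2x_n-\rho A(w_n)\big),\qquad x_{n+1}=\theta x_n+y_{n+1}.
\]
Since $k=\kappa/(1+\theta)\ge\kappa/2$, we have $\rho\le2a_1k^2$. By \eqref{key}, the term in parentheses has norm at most $\omega^2\|x_n\|$, where $\omega:=\sqrt{k^2-a\rho/2}\in(0,k)$. Let $\sigma:=\theta+\omega<1$. If $\|x_n\|\le C$ and $\|y_n\|\le\omega C$, then
\[
\|y_{n+1}\|\le(\theta\omega+\omega^2)C=\omega\sigma C,\qquad
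\|x_{n+1}\|\le(\theta+\omega\sigma)C\le\sigma C.
\]
The claim follows by induction, with $M=\max\{\|x_1\|,\|y_1\|/\omega\}$.
\end{proof}

\begin{remark}
In \cite[Theorem 5.2]{Tran} the conditions are $0<\kappa<1$ and $0<\rho<a_1\min\{\frac{1-\kappa}{4},\frac{\kappa^2}{4-\kappa}\}$. They imply $\rho<a_1\kappa^2/3$, so Theorem~\ref{disc} covers them.
\end{remark}

\section{An example}\label{s6}

We show that the square in the term $\gamma^2\beta^2$ of \eqref{a} cannot be omitted.

\begin{exm}\label{ex}
Let $H=K=\mathbb C$, viewed as the Euclidean plane, and take
\[
f=0,\qquad T(w)=e^{i\pi/3}w,\qquad g(w)=8e^{2i\pi/3}w,\qquad\gamma=\tfrac12.
\]
Then $\eta=1$, $\lambda=\frac12$, $\beta=8$, $\alpha=4$, and the only solution of \eqref{vi} is $w^*=0$. The formulas printed in \cite{Tran} give $a=\frac12$ and $a_1=\frac1{72}$. With these values, the constants $\kappa=144\cdot288$ and $\rho=288(\kappa-1)$ satisfy (i)--(iii), as well as the additional hypotheses listed in Remark~\ref{compare}.

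Here $P=I$, so $A(w)=4e^{2i\pi/3}w$. Let $\zeta$ be a square root of $\kappa^2/4-4\rho e^{2i\pi/3}$ with $\operatorname{Re}\zeta\ge0$. Then $w(t)=e^{(\zeta-\kappa/2)t}$ solves the equation in \eqref{ds}. It is unbounded, because
\[
(\operatorname{Re}\zeta)^2\ge\operatorname{Re}(\zeta^2)=\kappa^2/4+2\rho>\kappa^2/4.
\]
\end{exm}

\section{Conclusion}\label{s7}

The convergence of both the system \eqref{ds} and the algorithm \eqref{alg} follows from the contraction property of $I-sA$, once the linear part is written as a square. In continuous time each hypothesis has a clear role. Condition (iii) makes the step $s=4\rho/\kappa^2$ admissible, condition (i) fixes the rate, and condition (ii) makes the two terms containing $\dot\kappa$ cancel. The function $\rho$ is never differentiated, which explains why no monotonicity of $\kappa/\rho$ is required.

\end{document}
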